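\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\title{Sharp constants for the Vasc cyclic sum with denominators of arbitrary length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For every $k\geq3$ we determine the least constant $\theta_k$ such that
$\sum_{i=0}^{n-1}(x_i-x_{i+1})/(x_{i+1}+\cdots+x_{i+k})\geq-\theta_kn$
for all $n$ and all positive cyclic $n$-tuples. For each individual $n$, the
infimum of the sum exceeds $-\theta_kn$ by less than $3$. The constant is given
by the common tangent of two explicit curves, as in the theorems of Drinfeld
and Elbert for two-term denominators, and $k\theta_k\to1$. The proof reduces
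all lengths at once to two inequalities in two real variables. One controls the
steps at which the denominator decreases, and the other controls the steps at
which it increases. A packing inequality joins them. One explicit family of
certificates covers every $k\geq3$, and no machine computation is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}
We find the sharp linear lower bound for the Vasc cyclic sum when its
denominators have three or more terms. For $k\geq2$ and an $n$-tuple
$x=(x_0,\ldots,x_{n-1})$ of positive numbers, extended periodically to $\Z$,
define
\begin{equation}\label{eq:cyclic}
 C_{n,k}(x)=\sum_{i=0}^{n-1}\frac{x_i-x_{i+1}}{x_{i+1}+\cdots+x_{i+k}}.
\end{equation}
The Vasc inequality is the assertion $C_{n,2}\geq0$. Put
\[
 G(u)=\frac{4\sinh^2(u/2)}{1-e^{-ku}}\quad(u>0),\qquad
 \Gamma(z)=1-z+z\log z\quad(0<z\leq1).
\]
By Lemma~\ref{lem:exist}, there is exactly one triple
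$(\delta,\lambda,\theta_k)$ with $\delta>0$, $0<\lambda<1$ and
\begin{equation}\label{eq:def}
 \lambda=G'(\delta),\qquad \theta_k=\lambda\delta-G(\delta),\qquad
 k\theta_k=\Gamma(\lambda).
\end{equation}

\begin{theorem}\label{thm:main}
For every $k\geq3$ and every $n\geq1$,
\begin{equation}\label{eq:main}
 -\theta_kn\ \leq\ \inf_{x\in\R_{>0}^n}C_{n,k}(x)\ <\ -\theta_kn+3 .
\end{equation}
In particular, $\theta_k$ is the least constant for which the lower bound holds
for all $n$. As $k\to\infty$,
\begin{equation}\label{eq:asymp}
 k\theta_k=1-\frac{\log k+2-2\log2}{\sqrt k}+O\Bigl(\frac{\log^2k}{k}\Bigr).
\end{equation}
\end{theorem}

Equations~\eqref{eq:def} say that the line $\lambda z-k\theta_k$ is tangent
both to $e^z-1$, at a negative point, and to $kG(z/k)$, at a positive point.
Each curve is the sum of $k$ consecutive terms of~\eqref{eq:cyclic} along a
sequence with $x_{i+k}=e^{-z}x_i$. The first comes from a growing sequence
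supported on one residue class modulo $k$. The second comes from a decreasing
geometric progression. The theorem says that no other arrangement improves on
a mixture of these two. Table~\ref{tab:values} gives some values.

\begin{table}[ht]
\centering\small
\caption{Rounded solutions of~\eqref{eq:def}, not used in the proofs. The
column $k=2$ corresponds to Elbert's constant.}
\label{tab:values}
\begin{tabular}{@{}lrrrrrr@{}}
\toprule
$k$ & 2 & 3 & 4 & 5 & 10 & 100\\
\midrule
$\lambda$ & 0.718 & 0.599 & 0.529 & 0.482 & 0.365 & 0.150\\
$\theta_k$ & 0.02199 & 0.03128 & 0.03346 & 0.03323 & 0.02674 & 0.00565\\
\bottomrule
\end{tabular}
\end{table}

The proof follows a window of $k$ consecutive coordinates around the cycle.
After summation by parts, each term depends only on the shares of the window
held by the coordinate that leaves and the coordinate that enters. We add a
telescoping correction, after which a term can fall below $-\theta_k$ only
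when a large coordinate is replaced by a larger one. The new coordinate stays
for $k$ steps and limits the decrease of the window sum during that time. Those
steps therefore have a surplus. A packing inequality shows that the surplus
covers all the deficits together.

\subsection{Related work and contribution}
Guo, Qiu, Cao and Feng~\cite{GQCF} proved the nine-variable Vasc inequality.
The eleven-variable case was proved independently by Xu and Yu~\cite{XY} and by
Guo, Qiu, Cao, Feng and Gao~\cite{GQCFG}. With the earlier results collected
in~\cite{GQCF}, this shows that for $n\geq3$ the inequality $C_{n,2}\geq0$
holds exactly when $n\in\{3,4,5,7,9,11\}$. Those certificates treat one length
at a time. We follow~\cite{GQCFG} in separating a short global reduction from
two explicit sign conditions, but our conditions do not involve $n$.

The model for a sharp result over all lengths is Drinfeld's
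theorem~\cite{Drinfeld} on Shapiro's sum $\sum x_i/(x_{i+1}+x_{i+2})$. His
proof rearranges the ratios $x_{i+1}/x_i$ and then passes to a convex minorant.
Elbert~\cite{Elbert} obtained the analogous constant $0.978012\ldots$ for a sum
that becomes $n+C_{n,2}$ when the order of the variables is reversed. This is
$1-\theta_2$, and it is the closest earlier result to Theorem~\ref{thm:main}.

Drinfeld's rearrangement relies on each summand involving only three
consecutive variables. Sadov~\cite[Section~2]{Sadov21} pointed out that no
method giving best constants was known for rational patterns in more than three
variables. For the Diananda sums $\sum x_i/(x_{i+1}+\cdots+x_{i+k})$ he proved
upper and lower bounds that differ for every $k\geq3$~\cite{Sadov16,Sadov22}.
Sheremet~\cite{Sheremet} determined the normalized infimum of those sums over
all $n$ and $k$ together, but not the constants for fixed $k$.

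Theorem~\ref{thm:main} gives a sharp constant of Drinfeld's type for a pattern
in any number $k+1\geq4$ of variables. We know of no earlier determination of
$\theta_k$ for any $k\geq3$. The common-tangent form of the answer and the
two-part construction in Section~\ref{sec:construction} follow Drinfeld and
Sadov. Telescoping corrections are the sub-actions of ergodic
optimization~\cite{Jenkinson}. The contribution here is the lower bound, which
rests on the reduction in Lemma~\ref{lem:reduction} and on a certificate
satisfying its hypotheses. It uses the numerator $x_i-x_{i+1}$ and does not
determine the Diananda constants.

\section{Reduction to two local sign conditions}\label{sec:reduction}
Put
\[
 y_i=x_i+\cdots+x_{i+k-1},\qquad a_i=\frac{x_i}{y_i},\qquad
 b_i=\frac{x_{i+k}}{y_{i+1}},\qquad t_i=e^{u_i}=\frac{y_i}{y_{i+1}}.
\]
Then $a_i,b_i\in(0,1)$. The identity $y_i-x_i=y_{i+1}-x_{i+k}$ gives
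\begin{equation}\label{eq:step}
 t_i=\frac{1-b_i}{1-a_i},\qquad a_i-b_i=(1-a_i)(t_i-1).
\end{equation}
We call $i$ a \emph{descent} if $u_i\geq0$ and an \emph{ascent} if $u_i<0$.
Write $z_+=\max(z,0)$. Sums without limits run over one period. We have
$\sum u_i=0$, and shifting the index in the negative terms
of~\eqref{eq:cyclic} gives
\begin{equation}\label{eq:parts}
 C_{n,k}(x)=\sum_i x_i\Bigl(\frac1{y_{i+1}}-\frac1{y_i}\Bigr)
 =\sum_i a_i(t_i-1).
\end{equation}

\begin{lemma}[Packing]\label{lem:packing}
Let $\alpha_i=a_i$ if $i$ is an ascent, and $\alpha_i=0$ otherwise. For every
$i$,
\begin{equation}\label{eq:pack}
 \sum_{l=i}^{i+k-1}\alpha_l\leq1.
\end{equation}
If $i$ is an ascent, then also
\begin{equation}\label{eq:shadow}
 \sum_{l=i}^{i+k-1}(u_l)_+\leq\log\frac1{a_i}.
\end{equation}
\end{lemma}
\begin{proof}
For $i\leq l\leq i+k$, let $p_l=(x_{i+k}+\cdots+x_{l+k-1})/y_l$. This is the
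share of the window held by the coordinates that have entered since time $i$.
Thus $p_i=0$ and $p_{i+k}=1$. For $i\leq l<i+k$ we have
\[
 p_{l+1}=t_lp_l+b_l,\qquad p_l\leq1-a_l,
\]
where the inequality holds because $x_l$ is not among those coordinates. At a
descent, $p_{l+1}\geq t_lp_l\geq p_l$. At an ascent, \eqref{eq:step} gives
\[
 p_{l+1}-p_l\geq b_l-(1-t_l)(1-a_l)=a_l.
\]
Summing the increments proves~\eqref{eq:pack}. In both cases
$p_{l+1}\geq e^{(u_l)_+}p_l$. If $i$ is an ascent, then $(u_i)_+=0$ and
$p_{i+1}\geq a_i$, and multiplying these inequalities for $i<l<i+k$
proves~\eqref{eq:shadow}.
\end{proof}

A \emph{certificate} consists of nonnegative numbers $\lambda,\theta,\mu$, a
function $f\in C^1(0,1)$ with
\begin{equation}\label{eq:fcond}
 0\leq wf'(w)\leq\mu\qquad(0<w<1),
\end{equation}
and a convex nonincreasing function $s:[0,\infty)\to[0,\infty)$. For
$a,b\in(0,1)$, put $t=e^u=(1-b)/(1-a)$ and define the residual
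\begin{equation}\label{eq:R}
 R(a,b)=\theta+a(t-1)-\lambda u+f(a)-f(b)-(k-1)\mu u_+ .
\end{equation}

\begin{lemma}\label{lem:reduction}
Suppose that a certificate satisfies
\begin{align}
 R(a,b)&\geq s(u)&&(0<b\leq a<1),\label{eq:descent}\\
 R(a,b)&\geq s(0)-ka\,s\Bigl(\frac1k\log\frac1a\Bigr)&&(0<a<b<1).
 \label{eq:ascent}
\end{align}
Then $C_{n,k}(x)\geq-\theta n$ for every $n$ and every $x\in\R_{>0}^n$.
\end{lemma}
\begin{proof}
Let $\Phi_i=\sum_{j=0}^{k-1}f(x_{i+j}/y_i)$. When the window moves from $i$ to
$i+1$, the shares of the $k-1$ coordinates that remain are multiplied by $t_i$.
Hence~\eqref{eq:fcond} gives
\[
 \Phi_{i+1}-\Phi_i\leq f(b_i)-f(a_i)+(k-1)\mu(u_i)_+ .
\]
The left side sums to zero over a period. With~\eqref{eq:parts} and
$\sum u_i=0$, we obtain
\[
 C_{n,k}(x)+\theta n\geq\sum_iR(a_i,b_i).
\]
Put $s_i=s((u_i)_+)\geq0$. If $i$ is an ascent, then Jensen's inequality,
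\eqref{eq:shadow} and the monotonicity of $s$ give
\[
 \sum_{j=0}^{k-1}s_{i+j}\geq k\,s\Bigl(\frac1k\log\frac1{a_i}\Bigr).
\]
The two hypotheses therefore imply
$R(a_i,b_i)\geq s_i-\alpha_i\sum_{j=0}^{k-1}s_{i+j}$ for every $i$. Summing and
reindexing,
\[
 \sum_iR(a_i,b_i)\geq\sum_l s_l\Bigl(1-\sum_{j=0}^{k-1}\alpha_{l-j}\Bigr),
\]
and the right side is nonnegative by~\eqref{eq:pack}.
\end{proof}

\section{An explicit certificate}\label{sec:certificate}
\subsection{The tangent parameters}
\begin{lemma}\label{lem:exist}
For $k\geq2$, the function $G$ is strictly convex, and~\eqref{eq:def} has
exactly one solution with $\delta>0$ and $0<\lambda<1$. Moreover,
$\theta_k=\max_{u>0}(\lambda u-G(u))$.
\end{lemma}
\begin{proof}
We have $G(u)=\max_{c>0}\bigl(4c\sinh(u/2)-c^2(1-e^{-ku})\bigr)$. The maximum
is attained, and each function under it is strictly convex for $u>0$. Hence so
is $G$. Also $G(0+)=0$, and $G'$ increases from $1/k$ to infinity. On the
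interval where $G'\leq1$, the function $k(uG'(u)-G(u))$ increases from zero,
while $\Gamma(G'(u))$ decreases from $\Gamma(1/k)>0$ to zero. They meet exactly
once. The last assertion follows from convexity.
\end{proof}

From now on $k\geq3$, the numbers $\delta,\lambda$ are those
of~\eqref{eq:def}, and
\[
 \theta=\theta_k,\qquad q=e^{-\delta},\qquad \sigma=k\delta,\qquad
 \eta=\log\frac1\lambda,\qquad
 \mu=\frac{\sinh^2(\delta/2)}{\sinh^2(\sigma/2)}\leq\frac1{k^2}.
\]
Differentiating $G$ gives
\begin{equation}\label{eq:lambda}
 \lambda+k\mu=\frac{2\sinh\delta}{1-e^{-\sigma}}.
\end{equation}

\begin{lemma}\label{lem:param}
For every $k\geq3$, one has $\lambda<3/5$ and
\begin{gather}
 \frac{\lambda\sigma^2}{2+2\sigma}\leq k\theta\leq
 \frac{\lambda\sigma^2}{2+\sigma},\label{eq:p1}\\
 2k\theta\leq\lambda\sigma\eta,\label{eq:p2}\\
 e^\delta-1>\frac{k-1}{k^2}\geq(k-1)\mu.\label{eq:p3}
\end{gather}
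\end{lemma}
\begin{proof}
Let $z=3\log(5/4)$. The number $kG(z/k)=4k\sinh^2(z/2k)/(1-e^{-z})$ decreases
with $k$ and equals $75/244$ for $k=3$. If $\lambda\geq3/5$, then
Lemma~\ref{lem:exist} gives
\[
 k\theta\geq\tfrac35z-\tfrac{75}{244}>0.094>\Gamma(\tfrac35)\geq\Gamma(\lambda),
\]
contrary to~\eqref{eq:def}. Hence $\lambda<3/5$ and
$k\theta>\Gamma(3/5)>0.093$.

The function $\psi(v)=v\coth v-1$ satisfies $\psi(0)=0$ and
$0\leq\psi(v)\leq v^2/3$. It is convex, since $\psi''=2\psi/\sinh^2$.
Logarithmic differentiation of $G$ gives
\[
 E:=\frac{\lambda\delta}{G(\delta)}
 =\delta\coth\frac\delta2-\frac{\sigma}{e^\sigma-1}
 =1+\frac\sigma2+2\psi\Bigl(\frac\delta2\Bigr)-\psi\Bigl(\frac\sigma2\Bigr).
\]
The middle expression is at least $2-2/(2+\sigma)$. The last is at most
$1+\sigma/2$, because $\psi(\sigma/2)\geq k\psi(\delta/2)$. Since
$k\theta=\lambda\sigma(1-1/E)$, these two bounds give~\eqref{eq:p1}.

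Put $D=k\theta/\lambda=e^\eta-1-\eta$. If~\eqref{eq:p2} failed, then
$\sigma<2D/\eta$. The function $\sigma^2/(2+\sigma)$ is increasing,
so~\eqref{eq:p1} would give $D<2D^2/(\eta(\eta+D))$, that is,
\[
 \eta(e^\eta-1)<2(e^\eta-1-\eta).
\]
This is impossible: for $j\geq2$, the coefficient of $\eta^j$ is $j/j!$ on the
left and $2/j!$ on the right.

Finally, suppose that $e^\delta-1\leq(k-1)/k^2$. Then $\sigma\leq(k-1)/k$, and
\[
 4\sinh^2\frac\delta2\leq\frac{(k-1)^2}{k^2(k^2+k-1)},\qquad
 \frac{\sigma}{1-e^{-\sigma}}=1+\frac\sigma2+\psi\Bigl(\frac\sigma2\Bigr)
 \leq1+\frac{3\sigma}5 .
\]
As $\theta=(E-1)G(\delta)\leq\sigma G(\delta)/2$, it follows that
\[
 k\theta\leq\frac{(k-1)^2}{2k(k^2+k-1)}\Bigl(1+\frac{3(k-1)}{5k}\Bigr).
\]
The right side is $14/165$ for $k=3$ and $261/3040$ for $k=4$. For $k\geq5$ its
first factor is at most $1/18$, because $k^3-8k^2+17k-9>0$, and its second is
below $8/5$. In every case $k\theta<0.09$, which contradicts $k\theta>0.093$.
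This proves~\eqref{eq:p3}.
\end{proof}

\subsection{The two functions}
Define $f$, up to an irrelevant constant, and $s$ by
\begin{equation}\label{eq:fs}
 f'(w)=\min\Bigl\{\frac\mu w,\ \frac{(\lambda-w)_+}{1-w}\Bigr\},\qquad
 s(u)=\theta\,\bigl((1-u/\delta)_+\bigr)^2 .
\end{equation}
The function $f'$ is continuous and nonincreasing and
satisfies~\eqref{eq:fcond}. The function $s$ is nonnegative, convex and
nonincreasing. Thus $(\lambda,\theta,\mu,f,s)$ is a certificate. The next two
sections verify its sign conditions.

\section{The descent condition}\label{sec:descent}
Let $d\nu=dw/(1-w)$ on $(0,1)$. For $b\leq a$ we have $\nu([b,a])=u$ and
$\int_b^aw\,d\nu=u-(a-b)$. Together with $a-b=(1-a)(t-1)$, this gives, for
every $g\in C^1(0,1)$,
\begin{equation}\label{eq:integral}
 a(t-1)+g(a)-g(b)=\int_0^u(e^v-1)\,dv+\int_b^a\bigl(w+(1-w)g'(w)\bigr)\,d\nu .
\end{equation}
For $g=\mu\log w$, the last integrand is
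\[
 Q(w)=w+\frac\mu w-\mu .
\]
For $g=f$ it is $\min\{Q(w),\max(\lambda,w)\}\geq\min\{Q(w),\lambda\}$.

\subsection{Rearranging the integrand}
The function $Q$ is convex, with its minimum at $\sqrt\mu$, and $Q(1)=1$. For
$Q(\sqrt\mu)\leq c<1$, the set $\{Q\leq c\}$ is an interval
$[b',a']\subset(0,1)$ with
\[
 a'b'=\mu,\qquad c=1-(1-a')(1-b').
\]
Its $\nu$-measure increases continuously from zero to infinity with $c$. Let
$Q^\sharp(v)$ be the level $c$ at which this measure equals $v$. Thus
$Q^\sharp$ is the increasing rearrangement of $Q$ with respect to $\nu$.

At this level, write $1-a'=re^{-v/2}$ and $1-b'=re^{v/2}$, where $0<r<1$. Then
$Q^\sharp(v)=1-r^2$, and $a'b'=\mu$ gives
$r=\cosh(v/2)-\sqrt{\sinh^2(v/2)+\mu}$. Consequently
\begin{equation}\label{eq:N}
 e^v-1+Q^\sharp(v)=N(v)-\mu,\qquad
 N(v)=2\cosh\frac v2\,\Bigl(\sinh\frac v2+\sqrt{\sinh^2\frac v2+\mu}\,\Bigr).
\end{equation}
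On $[0,\infty)$, the function $N$ is a product of nonnegative increasing convex
functions, so it is increasing and convex. By the definition of $\mu$, the
square root at $v=\delta$ equals $\sinh(\delta/2)\coth(\sigma/2)$.
Hence~\eqref{eq:lambda} and~\eqref{eq:p3} give
\begin{equation}\label{eq:Ndelta}
 N(\delta)=\lambda+k\mu,\qquad
 Q^\sharp(\delta)=\lambda+(k-1)\mu-(e^\delta-1)<\lambda .
\end{equation}

\subsection{The surplus at a descent}
\begin{proposition}\label{prop:descent}
For every $k\geq3$, the certificate~\eqref{eq:fs}
satisfies~\eqref{eq:descent}.
\end{proposition}
\begin{proof}
Among sets of $\nu$-measure $u$, the integral of $\min\{Q,\lambda\}$ is
smallest on the sublevel set of $Q$ of that measure. Indeed, the integrand is
no larger at any point of that set than at any point outside it.
Therefore~\eqref{eq:R} and~\eqref{eq:integral} give $R(a,b)\geq S(u)$, where
\[
 S(u)=\theta+\int_0^u
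 \bigl(e^v-1+\min\{Q^\sharp(v),\lambda\}-\lambda-(k-1)\mu\bigr)\,dv .
\]
The integrand is increasing. By~\eqref{eq:N} and~\eqref{eq:Ndelta}, it equals
$N(v)-N(\delta)$ for $0\leq v\leq\delta$. Hence $S$ has its minimum at
$\delta$.

To evaluate this minimum, put $a_*=(1-q)/(1-q^k)$ and $b_*=q^{k-1}a_*$. These
are the shares for the progression $x_i=q^i$. They satisfy
\[
 a_*b_*=\mu,\qquad \frac{1-b_*}{1-a_*}=e^\delta,\qquad
 a_*(e^\delta-1)=G(\delta).
\]
So $[b_*,a_*]$ is the sublevel set of $Q$ of measure $\delta$, and $Q<\lambda$
on it. Applying~\eqref{eq:integral} with $g=\mu\log w$ gives
\[
 S(\delta)=\theta+G(\delta)+\mu\log\frac{a_*}{b_*}-\lambda\delta-(k-1)\mu\delta
 =\theta+G(\delta)-\lambda\delta=0 .
\]
This proves~\eqref{eq:descent} for $u\geq\delta$.

For $u=(1-\tau)\delta$ with $0\leq\tau\leq1$, let
$h(v)=N(\delta)-N(\delta-v)$. This function is concave on $[0,\delta]$ and
vanishes at zero, so $h(\tau v)\geq\tau h(v)$. Since $S(\delta)=0$,
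\[
 S(u)=\int_0^{\tau\delta}h(v)\,dv=\tau\int_0^\delta h(\tau v)\,dv
 \geq\tau^2\int_0^\delta h(v)\,dv=\tau^2S(0)=s(u).\qedhere
\]
\end{proof}

\section{The ascent condition}\label{sec:ascent}
\begin{proposition}\label{prop:ascent}
For every $k\geq3$, the certificate~\eqref{eq:fs} satisfies~\eqref{eq:ascent}.
\end{proposition}
\begin{proof}
Let $a<b$, so that $t<1$. The concavity of $f$ gives
\[
 f(b)-f(a)\leq f'(a)(1-a)(1-t)\leq(\lambda-a)_+(1-t).
\]
With $c=\max(a,\lambda)$, it follows that
\[
 R(a,b)\geq\theta-c(1-t)-\lambda\log t\geq s(0)-c\,\Gamma(\lambda/c),
\]
where the last step minimizes over $t>0$. If $a\leq\lambda$, then
$\Gamma(\lambda/c)=0$ and~\eqref{eq:ascent} holds.

If $a>\lambda$, put $v=\log(1/a)\in(0,\eta)$. We must show that
\begin{equation}\label{eq:gain}
 \Gamma(\lambda e^v)\leq k\,s(v/k)=k\theta\,\bigl((1-v/\sigma)_+\bigr)^2 .
\end{equation}
Let $\gamma(z)=\Gamma(e^{-z})=1-(1+z)e^{-z}$. Then $\gamma'=ze^{-z}$ and
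$\gamma''=(1-z)e^{-z}\leq e^{-2z}$. Also $0\leq\gamma\leq z^2/2$ for $z\geq0$.
Hence $2\gamma\gamma''\leq(\gamma')^2$, which says that $\sqrt\gamma$ is
concave on $(0,\infty)$. At $z=\eta$ we have $\gamma=k\theta$ and
$\gamma'=\lambda\eta$. The tangent line there and~\eqref{eq:p2} give
\[
 0\leq\sqrt{\gamma(\eta-v)}
 \leq\sqrt{k\theta}\,\Bigl(1-\frac{\lambda\eta}{2k\theta}\,v\Bigr)
 \leq\sqrt{k\theta}\,\Bigl(1-\frac v\sigma\Bigr).
\]
Squaring proves~\eqref{eq:gain}.
\end{proof}

\section{Construction of nearly extremal tuples}\label{sec:construction}
In this section we allow zero coordinates, provided that every $y_i$ is
positive. The sum is continuous at such tuples, so its infimum does not change.
We evaluate it by the first formula in~\eqref{eq:parts}, in which a zero
coordinate contributes nothing.

\subsection{Joining the two sequences}
\begin{proposition}\label{prop:upper}
For $k\geq3$ and $n\geq1$, one has $\inf C_{n,k}<-\theta n+3$.
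\end{proposition}
\begin{proof}
Put $\omega=-\log(1-q)$ and $K=\lambda(\omega+\sigma+\eta)$. We first show that
$K<3$. From $\lambda\delta\geq G(\delta)\geq\delta^2$ we get $\delta<3/5$.
From~\eqref{eq:p3} we get $e^\sigma\geq1+(k-1)/k\geq5/3$.
Thus~\eqref{eq:lambda} gives
\[
 \frac{\lambda}{1-q}\leq\frac{1+e^\delta}{1-e^{-\sigma}}
 \leq\frac52\,(1+e^{3/5})<e^2,
\]
so $\omega<\eta+2$. The first inequality in~\eqref{eq:p1} gives
$\lambda(\sigma-1)\leq2k\theta=2-2\lambda-2\lambda\eta$. Hence
$K<2+\lambda<3$.

Let $m=\lfloor(n\delta-\omega)/(\sigma+\eta)\rfloor$. If $m\leq0$, then
$\theta n\leq\lambda\delta n<K$, and a constant tuple proves the claim.
Otherwise put $\ell=n-mk$. Then
\begin{equation}\label{eq:ell}
 \omega\leq\ell\delta-m\eta<\omega+\sigma+\eta .
\end{equation}
In particular $\ell\geq1$, and $r=(q^\ell/(1-q))^{1/m}$ is at most $\lambda$.
Set
\[
 x_i=q^i\quad(0\leq i<\ell),\qquad x_{\ell+jk}=r^{m-j}\quad(0\leq j<m),
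\]
and let the other coordinates be zero. The second formula also holds for
$j=m$, since $x_n=x_0=1$.

For $i=\ell+jk$ with $0\leq j<m$, we have $y_i=x_i$ and $y_{i+1}=x_{i+k}$. Each
of these $m$ indices contributes $r-1\leq\lambda-1$. Since
$x_\ell=q^\ell/(1-q)$, for $0\leq i\leq\ell$ we have
\[
 y_i=\begin{cases}q^i(1-q^k)/(1-q),&i+k\leq\ell,\\
 q^i/(1-q),&i+k>\ell.\end{cases}
\]
An index $i<\ell$ contributes $G(\delta)$ if $y_i$ and $y_{i+1}$ are both of
the first form, and $(1-q^k)G(\delta)$ if both are of the second. In the
remaining case only $y_{i+1}$ takes the larger form, so the contribution is
again at most $G(\delta)$. Using $G(\delta)=\lambda\delta-\theta$,
$\lambda-1=-k\theta-\lambda\eta$ and~\eqref{eq:ell}, we conclude that
\[
 C_{n,k}(x)\leq\ell G(\delta)+m(\lambda-1)
 =-\theta n+\lambda(\ell\delta-m\eta)<-\theta n+K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
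Propositions~\ref{prop:descent} and~\ref{prop:ascent} supply the hypotheses of
Lemma~\ref{lem:reduction}, which gives the lower bound in~\eqref{eq:main}. The
upper bound is Proposition~\ref{prop:upper}.

For~\eqref{eq:asymp}, use $u^2\leq G(u)\leq4\sinh^2(u/2)\,(1+1/(ku))$ in the
formula $\theta=\max_u(\lambda u-G(u))$. Taking $u=\lambda/2$ for the lower
estimate, we obtain
\[
 \frac{\lambda^2}4-\frac{\lambda^4}{100}-\frac\lambda k\leq\theta\leq
 \frac{\lambda^2}4 .
\]
Since $\theta<1/k$ and $\lambda<1$, this forces $\lambda=O(k^{-1/2})$. Then
$k\theta=\Gamma(\lambda)=1-O(k^{-1/2}\log k)$, and the same display gives
$\lambda=2k^{-1/2}\bigl(1+O(k^{-1/2}\log k)\bigr)$. Substituting this into
$\Gamma(\lambda)$ proves~\eqref{eq:asymp}.
\end{proof}

\subsection{Short counterexamples to nonnegativity}
Theorem~\ref{thm:main} shows that $C_{n,k}$ takes negative values whenever
$k\geq3$ and $n\geq3/\theta_k$. For long denominators this happens much
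earlier.

\begin{proposition}\label{prop:short}
If $k\geq8$ and $n\geq k+7$, then $\inf C_{n,k}<-1/25$.
\end{proposition}
\begin{proof}
Inserting a copy of a window directly after that window increases $n$ by $k$.
It adds only terms with $y_i=y_{i+1}$ to~\eqref{eq:parts}, and these vanish. We
may therefore assume that $L=n-k$ satisfies $7\leq L\leq k+6$.

Let $c_j=\frac15(\frac45)^{j-1}$ for $1\leq j\leq6$ and $c=(\frac45)^6$. These
seven numbers sum to one. Put $x_0=2/3$ and $x_L=c$. If $L\leq k$, put
$x_j=c_j$ for $1\leq j\leq6$. If $L>k$, put $x_{L-k}=c$ and place
$c_1,\ldots,c_6$, in this order, at the other six indices in $\{1,\ldots,7\}$.
Let all remaining coordinates be zero.

We have $y_1=1$ and $y_0\leq5/3$, so the index $0$ contributes at most $4/15$.
Each $c_j$ has $a_i=1/5$ and $t_i=5/4$, and contributes $1/20$. The index $L$
contributes $3c/2-1$. If $L>k$, the index $L-k$ contributes zero. The total is
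at most $\frac4{15}+\frac3{10}+\frac32(\frac45)^6-1<-\frac1{25}$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The Vasc numerator enters the lower bound through~\eqref{eq:parts}, which turns
a summand in $k+1$ variables into a function of two shares.
Lemma~\ref{lem:packing} does not depend on the numerator. The proof of
Lemma~\ref{lem:reduction} therefore applies to any cyclic sum
$\sum F(a_i,b_i)$, with $F(a,b)$ in place of $a(t-1)$ in~\eqref{eq:R}. The
Diananda summand is $a_it_i$, so it has this form, but we have not constructed
a sharp certificate for it.

The hypothesis $k\geq3$ is needed for the inequality $e^\delta-1>(k-1)\mu$,
which ensures that the truncation in~\eqref{eq:fs} leaves $f$ logarithmic on
$[b_*,a_*]$. This inequality fails for $k=2$, where the constant comes from
Elbert's theorem.

We have not determined the exact infimum for an individual pair $(n,k)$, or the
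complete set of pairs for which $C_{n,k}\geq0$. For $k\geq8$,
Proposition~\ref{prop:short} confines the latter question to $n\leq k+6$. For
$3\leq k\leq7$, Theorem~\ref{thm:main} confines it to finitely many pairs,
which are natural targets for exact certificates such as those
of~\cite{GQCFG,XY}.

\end{document}
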